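# Achieving Individual User-Side Fairness Across Time in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender is individually fair to its users if similar users obtain similar expected rewards. A bandit algorithm changes its policy as it learns, so it can break this rule between an early and a late user even when each of its policies is fair. In this paper, we show that individual user-side fairness can be enforced over the entire history at the regret rate of unconstrained learning. We measure unfairness by the $\ell_1$ distance from the $T$ offered rewards to a single exactly fair assignment. For i.i.d. users, any known similarity metric, $K$ items and any finite reward class $\mathcal F$, our algorithm has both regret and unfairness $O(\sqrt{KT\log(|\mathcal F|T)}\log T)$. The bound does not depend on the metric and is optimal up to logarithmic factors. For linear rewards in dimension $d$, a modification of LinUCB achieves $\tilde O(d\sqrt T)$. We also prove a converse. Among symmetric, shift-invariant, polyhedral fairness notions, only the metric ones can be enforced at this rate, and every other one costs $\Omega(T^{2/3})$.

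## 1 Introduction

Contextual bandits are a standard model of personalized recommendation, and most work on their fairness protects the recommended items. Huang, Labille, Wu, Lee and Heffernan [1] proposed to protect the users, by asking that students with similar profiles benefit similarly from whichever videos they are shown. Their Fair-LinUCB algorithm targets the mean rewards of two groups. It has a regret bound but no fairness guarantee. They left four questions open: individual fairness, general reward functions, recommending several items at once, and tuning the fairness-utility trade-off.

**Table 1: Illustrative example**

| Student | Arrives | Best attainable reward | Offered reward |
|---|---|---|---|
| Bob | early | 1 | 1 |
| Alice | midway | 0 | 0 |
| Carl | late | 1 | 0 |

Table 1 shows why the individual version is difficult. The three students differ only in attributes that the similarity metric ignores. Bob and Carl are of a common type, while Alice's type is rare. A learner that always uses the best fair policy consistent with its data offers reward 1 until it meets Alice, and 0 afterwards. A constant fraction of the students are then treated unlike their earlier twins. Ignoring Alice fails too if her type turns out to be frequent. In a rich profile space such conflicts can occur at every location and scale, and no profile need appear twice.

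We resolve them by maintaining a fair reward target and limiting how far it moves. The permitted movement halves whenever the number of past users doubles, so every revision has the same cost. This shrinking allowance is still enough to repair all but a small part of the learner's earlier mistakes.

Overall, our contributions are three-fold.

1. We achieve individual user-side fairness across time at the minimax regret rate, up to logarithms, for every metric and for general reward classes, including lists of items (Theorem 4.1). No safe policy, margin or knowledge of the user distribution is needed.
2. For linear rewards, we give a modification of LinUCB whose regret bound holds even when gains to some users may not offset losses to others (Theorem 4.2).
3. We show that no trade-off parameter can improve the $\sqrt T$ unfairness rate, and we characterize the polyhedral fairness notions that admit this rate (Section 5).

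## 2 Related Work

### 2.1 Bandits based Recommendation

Without fairness, linear rewards admit regret $\tilde O(d\sqrt T)$ [2], and a finite reward class admits $\tilde O(\sqrt{KT\log|\mathcal F|})$ [3, 4]. We borrow the optimistically tilted posterior and the decoupling inequality of Zhang's Feel-Good Thompson Sampling [5], which builds on [6]. Our analysis also counts only the part of an error that exceeds a threshold, as in lenient regret [7]. These methods do not control how the rewards of different rounds compare with each other.

### 2.2 Fairness-aware Machine Learning

Dwork et al. [8] defined individual fairness as a Lipschitz condition on decisions. Online versions usually bind within one round [9, 10, 11], and Gillen et al. [9, Remark 2] note that binding across rounds is impossible in their model. Gupta and Kamble [12] proved that exact fairness of decisions across time typically forces linear regret. Existing relaxations are one-sided in time [12] or use a sliding window [13]. In pricing, requiring Lipschitz policies already raises the regret to $T^{2/3}$ [14]. Constraints on group averages, as in [15], allow the errors of different individuals to cancel.

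The closest work is by Huang, Zhang and Wu [16], who compare a user's expected reward with that of her own counterfactual in the same round. They assume discrete variables, a known causal graph and a strictly fair safe policy, and their regret bound diverges as that policy's slack vanishes. We compare actual users in all rounds and in both directions, with no slack. Our guarantee concerns rewards and is cumulative, so it is consistent with the impossibility results above.

## 3 Preliminary

Throughout this paper, $z_+=\max(z,0)$, $\operatorname{med}$ is the median of three numbers, and $Ph=\mathbb E_{x\sim P}h(x)$. Operations on functions are pointwise, all functions are assumed measurable, and $T\ge2$.

### 3.1 Contextual Bandits and LinUCB

Users $x_1,\dots,x_T$ are drawn independently from an unknown distribution $P$ on a known profile space $\mathcal X$. After seeing $x_t$, the learner picks a lottery $p_t$ over a set $\mathcal A$ of $K$ items and draws $a_t\sim p_t$. It observes a reward $r_t\in[0,1]$ with conditional mean $f^*(x_t,a_t)$. The function $f^*$ lies in a known class $\mathcal F$ of $[0,1]$-valued functions.

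We write $f(x,p)=\sum_ap(a)f(x,a)$ and call $y_t=f^*(x_t,p_t)$ the *offered reward*. A policy $\pi$ maps profiles to lotteries, and $Y^\pi(x)=f^*(x,\pi(x))$. If $\pi_t$ is the policy of round $t$, we write $Y_t=Y^{\pi_t}$, so that $y_t=Y_t(x_t)$.

In the linear case, $f^*(x,a)=\langle\theta^*,v(x,a)\rangle$ in $\mathbb R^d$, with $\|\theta^*\|_2\le1$ and $\|v(x,a)\|_2\le1$. With $v_s=v(x_s,a_s)$, let
$$A_t=I+\sum_{s<t}v_sv_s^\top,\qquad \hat f_t(x,a)=v(x,a)^\top A_t^{-1}\sum_{s<t}r_sv_s,\qquad w_t(x,a)=\|v(x,a)\|_{A_t^{-1}}.$$

**Lemma 3.1** (Theorem 2 and Lemmas 10–11 in [2]). *Let $\beta=1+\sqrt{2\ln T+d\ln(1+T)}$. With probability at least $1-1/T$, $|\hat f_t-f^*|\le\beta w_t$ everywhere for all $t\le T$. Moreover, $\sum_{t\le T}w_t(x_t,a_t)^2\le2d\ln(1+T)$.*

### 3.2 Concentration Bounds

**Lemma 3.2** (Hoeffding and Chernoff bounds). *Let $\hat\mu$ be the average of $n$ i.i.d. $[0,1]$-valued variables with mean $\mu$. Then*
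$$\Pr(|\hat\mu-\mu|\ge\epsilon)\le2e^{-2n\epsilon^2},\quad \Pr(\hat\mu\ge\mu+\epsilon)\le e^{-\frac{n\epsilon^2}{2\mu+\epsilon}},\quad \Pr(\hat\mu\le\mu-\epsilon)\le e^{-\frac{n\epsilon^2}{2\mu}}.$$

For points $x_1,\dots,x_N$ and independent uniform signs $\sigma_t$, let $\mathfrak R(H)=\mathbb E_\sigma\sup_{h\in H}\sum_t\sigma_th(x_t)$.

**Lemma 3.3.** *For classes of $[0,1]$-valued functions:*

*(a) $\mathfrak R$ does not increase under taking convex hulls, or under applying a fixed 1-Lipschitz map at each point.*

*(b) For i.i.d. points, $\mathbb E\sup_{h\in H}\sum_t(h(x_t)-Ph)\le2\,\mathbb E\,\mathfrak R(H)$.*

*(c) $\mathfrak R(H_1\cup\dots\cup H_M)\le\max_i\mathfrak R(H_i)+\sqrt{2N\ln M}$.*

Parts (a) and (b) are in [17, Chapter 26]. Part (c) is the sub-Gaussian maximal inequality, since by bounded differences each of the $M$ suprema has variance proxy $N$.

## 4 Fairness Aware Contextual Bandits

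We first define fairness across time, and then present our two algorithms and their analysis.

### 4.1 Problem Formulation

Let $D$ be a known pseudo-metric on $\mathcal X$. A *fair target* is a function $\varphi:\mathcal X\to[0,1]$ with $|\varphi(x)-\varphi(x')|\le D(x,x')$ for all $x,x'$. Let $\Phi$ be the set of fair targets. A policy $\pi$ is fair if $Y^\pi\in\Phi$.

Under a model $f$, the expected rewards attainable at $x$ form the interval
$$I_f(x)=[\min_af(x,a),\,u_f(x)],\qquad u_f(x)=\max_af(x,a).$$
We assume that a fair policy exists, and we delete from $\mathcal F$ every model that has none. The assumption holds automatically if recommending nothing has reward 0.

The McShane envelope [18],
$$\operatorname{Env}(h)(x)=\inf_{x'\in\mathcal X}\{h(x')+D(x,x')\},$$
is the largest 1-Lipschitz function below $h$. Put $\varphi_f=\operatorname{Env}(u_f)$. It dominates every fair target attainable under $f$, so $\varphi_f(x)\in I_f(x)$. Thus $\varphi^*=\varphi_{f^*}$ is the reward of the best fair policy. We define regret and unfairness by
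$$R_T=\sum_{t=1}^T(\varphi^*(x_t)-y_t),\qquad U_T=\min_{\varphi\in\Phi}\sum_{t=1}^T|y_t-\varphi(x_t)|.$$

The quantity $U_T$ is the $\ell_1$ distance to the Lipschitz property used in property testing [19]. One target must explain all $T$ rounds, and errors cannot cancel. The triangle inequality gives three consequences.

- If an auditor picks any disjoint pairs of rounds in hindsight, their total violation $\sum(|y_s-y_t|-D(x_s,x_t))_+$ is at most $U_T$.
- For any $\tau>0$, after removing at most $U_T/\tau$ users, every remaining pair satisfies $|y_s-y_t|\le D(x_s,x_t)+2\tau$.
- Take any two disjoint groups of at least $n$ users each. Their mean offered rewards differ by at most $U_T/n$ plus the earthmover distance between their empirical profile distributions (compare [8]). This bounds the group gap studied in [1], in terms of offered rewards.

### 4.2 Steady-TS Algorithm

Let $\mathcal F$ be finite. Let $k\ge1$ bound the dimension of $\operatorname{span}\{f(x,\cdot):f\in\mathcal F\}$ for every $x$. One can always take $k=K$. Set
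$$L=\ln(100|\mathcal F|T^2),\qquad \eta=\sqrt{800kL/T},\qquad c_j=2^{-j},\qquad n_j=\lceil\eta T/c_j\rceil.$$

**Algorithm 1: Steady-TS.** Start with $\psi_0\equiv1/2$ and any policy $\bar\pi_0$. Run epochs $j=0,1,\dots$ until round $T$, writing $\psi=\psi_j$, $c=c_j$ and $n=n_j$.

1. Serve $n$ users with $\bar\pi_j$. Let $\hat P$ be their empirical distribution.
2. For each $f\in\mathcal F$, define
$$m_f=\operatorname{med}(\psi-c,\varphi_f,\psi+c),\qquad g_f=(\varphi_f-\psi-c)_+,\qquad \psi^f=m_f+\alpha_fg_f,$$
where $\alpha_f=\min(1,3c/\hat Pg_f)$, and $\alpha_f=1$ if $\hat Pg_f=0$. Choose a policy $\pi_f$ such that $f(x,\pi_f(x))$ is the point of $I_f(x)$ nearest to $\psi^f(x)$.
3. Let $s_f=(\operatorname{dist}(\psi,I_f)-c)_+$ and $\mathcal F_j=\{f:\hat Ps_f\le(3j+1)\eta\}$. If this set is empty, use $\mathcal F$ instead. Initialize $\rho(f)\propto\exp(8L\,\hat P\psi^f/c)$ on $\mathcal F_j$.
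4. Serve $n$ more users. In round $t$, use $\pi_t=\sum_f\rho_t(f)\pi_f$ and update
$$\rho_{t+1}(f)\propto\rho_t(f)\exp\!\big(-(f(x_t,a_t)-r_t)^2/8\big).$$
5. Let $\bar\rho$ be the average of the $n$ distributions used in Step 4. Set $\psi_{j+1}=\sum_f\bar\rho(f)\psi^f$ and $\bar\pi_{j+1}=\sum_f\bar\rho(f)\pi_f$.

The key step is Step 2. Each model may move the target toward its own optimum by $c$ at every profile, which removes small unattainable promises. It may then spend an *average* of $3c$ on further raises, which restores the total reward. The second allowance is an average because a pointwise guarantee is impossible for general classes (Proposition 5.1(c)).

### 4.3 Regret and Fairness Analysis

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every $\mathcal X$, $D$, $P$ and $f^*\in\mathcal F$, Steady-TS satisfies*
$$\max(\mathbb ER_T,\ \mathbb EU_T)\le C\sqrt{kT\ln(|\mathcal F|T)}\,\ln T.$$

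*Proof.* We assume $\eta\le1$, since the bound is trivial otherwise. Let $J$ be the last epoch that starts. For the analysis, we let the run continue to the end of that epoch.

For $1\le j\le J$ we have $2n_{j-1}<T$. Hence $\eta\le c_j$ for all $j\le J$, and $J\le\log_2(1/\eta)$. It follows that
$$\frac{kL}{n_j}\le\frac{\eta c_j}{800}\le\frac{c_j^2}{800},\qquad n_jc_j\le2\eta T,\qquad \sum_{j\le J}2n_j\le8T.\tag{1}$$
We first establish three lemmas.

**Lemma 4.1.** *If $\psi\in\Phi$, then $\psi^f\in\Phi$ and $\operatorname{dist}(\psi^f,I_f)\le s_f$. Consequently every $\psi_j$ is a fair target.*

*Proof.* We have
$$\psi^f=(1-\alpha_f)\operatorname{med}(\psi-c,\varphi_f,\psi+c)+\alpha_f\max(\varphi_f,\psi-c).\tag{2}$$
Maxima, minima, constant shifts and mixtures preserve the Lipschitz condition. The value $\psi^f(x)$ lies between $\psi(x)$ and $\varphi_f(x)$, so it is in $[0,1]$. It either equals $\varphi_f(x)\in I_f(x)$ or has moved at least $c$ toward that point. This gives the distance bound. ∎

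**Lemma 4.2** (decoupling [5, 6]). *Fix $x$, a distribution $\rho$ on $\mathcal F$ and lotteries $p_f$. With $p=\sum_f\rho(f)p_f$,*
$$\big(\mathbb E_{f\sim\rho}|f(x,p_f)-f^*(x,p_f)|\big)^2\le k\,\mathbb E_{f\sim\rho}\mathbb E_{a\sim p}(f(x,a)-f^*(x,a))^2.$$

*Proof.* Write $f(x,a)-f^*(x,a)=\langle\xi_f,\zeta_a\rangle$ in $\mathbb R^k$, and let $\Sigma=\mathbb E_{a\sim p}\zeta_a\zeta_a^\top$. For $a$ in the support of $p$, we have $|\langle\xi_f,\zeta_a\rangle|\le\|\xi_f\|_\Sigma\|\zeta_a\|_{\Sigma^\dagger}$. Apply Cauchy–Schwarz over $f\sim\rho$ and $a\sim p_f$, and use $\mathbb E_{a\sim p}\|\zeta_a\|^2_{\Sigma^\dagger}\le k$. ∎

The algorithm maintains a value condition and a shortfall condition:
$$(\mathrm V_j)\quad P\psi_j\ge P\varphi^*-c_j,\qquad\qquad(\mathrm S_j)\quad P\big(|Y^{\bar\pi_j}-\psi_j|-c_j\big)_+\le3j\eta.$$
Both hold for $j=0$.

**Lemma 4.3.** *Condition on a history before epoch $j$ that satisfies $(\mathrm V_j)$ and $(\mathrm S_j)$. With probability at least $1-T^{-2}$, the conditions $(\mathrm V_{j+1})$ and $(\mathrm S_{j+1})$ hold, and*
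$$P|\psi_{j+1}-\psi_j|\le5c_j,\qquad\sum_{t\in\text{epoch }j}P|Y_t-\psi_j|\le2n_j\big(6c_j+(3j+2)\eta\big).\tag{3}$$

*Proof.* **First half of the epoch.** The functions $m_f,g_f,s_f$ take values in $[0,1]$ and are fixed before the epoch. By Lemma 3.2 and (1), except with probability $4|\mathcal F|e^{-L}$,
$$|\hat Pm_f-Pm_f|\le c/40\quad\text{and}\quad|\hat Pg_f-Pg_f|\le c/40\qquad\text{for all }f.\tag{4}$$

Since $Y^{\bar\pi_j}(x)\in I_{f^*}(x)$, condition $(\mathrm S_j)$ gives $Ps_{f^*}\le3j\eta$. By Lemma 3.2, $f^*$ fails the test in Step 3 with probability at most $\exp(-n\eta/(6j+4))$. The same bound holds for the probability that a given $f$ with $Ps_f>(3j+2)\eta$ passes. Because $n\eta\ge800\cdot2^jL$, this bound is at most $e^{-L}$. Except with probability $|\mathcal F|e^{-L}$, we therefore have
$$f^*\in\mathcal F_j,\qquad Ps_f\le(3j+2)\eta\quad\text{for all }f\in\mathcal F_j.\tag{5}$$

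**Second half of the epoch.** Condition on a first half satisfying (4) and (5), and number the remaining rounds $1,\dots,n$. Let
$$\ell_t(f)=(f(x_t,a_t)-r_t)^2-(f^*(x_t,a_t)-r_t)^2,\qquad \delta=f(x_t,a_t)-f^*(x_t,a_t).$$
Given the past, $x_t$ and $a_t$, the variable $\ell_t(f)$ has mean $\delta^2$ and absolute value at most $\min(1,2|\delta|)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the conditional mean of $e^{-\ell_t(f)/8}$ is at most $1-\delta^2/16$. Ville's maximal inequality for nonnegative supermartingales then gives, except with probability $|\mathcal F|e^{-L}$,
$$\sum_{s<t}\ell_s(f)/8\ge-L\qquad\text{for all }f\text{ and }t.\tag{6}$$

Next, put
$$Z_t=\sum_f\rho_t(f)e^{-\ell_t(f)/8},\qquad e_t=\mathbb E_{x\sim P}\mathbb E_{f\sim\rho_t}\mathbb E_{a\sim\pi_t(x)}(f(x,a)-f^*(x,a))^2.$$
The conditional mean of $Z_t$ is at most $\exp(-e_t/16)$. By Markov's inequality, $\prod_tZ_t\exp(e_t/16)\le e^L$ except with probability $e^{-L}$.

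Telescoping the update rule gives $\prod_tZ_t\ge\rho_1(f^*)$. All values $\hat P\psi^f$ lie in $[\hat P\psi-c,\hat P\psi+4c]$, so $\rho_1(f^*)\ge e^{-40L}/|\mathcal F|\ge e^{-41L}$. Hence $\sum_te_t\le672L$.

Define $z_t(x)=\sum_f\rho_t(f)|f(x,\pi_f(x))-f^*(x,\pi_f(x))|$. Lemma 4.2 and (1) give
$$\frac1n\sum_tPz_t^2\le\frac{672kL}{n}\le\eta c.\tag{7}$$
The total failure probability of (4)–(7) is at most $7|\mathcal F|e^{-L}\le T^{-2}$. We now assume that they all hold.

**Movement.** By (4), $P|\psi^f-\psi|\le c+\alpha_fPg_f\le5c$ for every $f$. Averaging over $\bar\rho$ proves the first part of (3).

**Value.** We claim that $P\psi^{f^*}\ge P\varphi^*$. If $\alpha_{f^*}=1$, this follows from (2). Otherwise $\alpha_{f^*}Pg_{f^*}\ge3c-c/40\ge2c$, while $Pm_{f^*}\ge P\psi-c\ge P\varphi^*-2c$ by $(\mathrm V_j)$. The claim follows.

Suppose that $\hat P\psi^f<\hat P\psi^{f^*}-c/4$. Then (6) gives
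$$\rho_t(f)\le\rho_t(f)/\rho_t(f^*)\le e^{-2L}e^{L}.$$
Such models have total weight at most $1/100$, and their empirical values are within $5c$ of $\hat P\psi^{f^*}$. Also $|\hat P\psi^f-P\psi^f|\le c/20$ for all $f$, by (4). Thus
$$P\psi_{j+1}\ge P\psi^{f^*}-\frac c4-\frac{5c}{100}-\frac{2c}{20}\ge P\varphi^*-\frac c2,$$
which is $(\mathrm V_{j+1})$.

**Shortfall.** By Lemma 4.1 and the choice of $\pi_f$,
$$\Big|Y_t-\sum_f\rho_t(f)\psi^f\Big|\le z_t+\sum_f\rho_t(f)s_f.\tag{8}$$
Average (8) over $t$, and let $\bar z$ be the average of the $z_t$. Using (5), (7) and the inequality $(z-c/2)_+\le z^2/(2c)$, we obtain
$$P\big(|Y^{\bar\pi_{j+1}}-\psi_{j+1}|-c/2\big)_+\le(3j+2)\eta+\frac{P\bar z^2}{2c}\le3(j+1)\eta.$$
This is $(\mathrm S_{j+1})$.

**Tracking.** In the first half, $P|Y_t-\psi|\le c+3j\eta$ by $(\mathrm S_j)$. In the second half, (5), (7), (8) and the movement bound show that the average of $P|Y_t-\psi|$ is at most $5c+(3j+2)\eta+\sqrt{\eta c}$. Since $\eta\le c$, the second part of (3) follows. ∎

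We now finish the proof of the theorem. All epochs succeed with probability at least $1-1/T$. The failure event contributes $O(1)$ to each expectation below.

Let $j(t)$ be the epoch of round $t$. The functions $Y_t$ and $\psi_{j(t)}$ are fixed before $x_t$ is drawn, so (1) and (3) give
$$\mathbb E\sum_t|y_t-\psi_{j(t)}(x_t)|=O((J+1)\eta T).\tag{9}$$
By $(\mathrm V_j)$, the expected regret exceeds (9) by at most $\sum_j2n_jc_j+O(1)$. This proves the regret bound.

For unfairness, we use the single fair target $\psi_J$. By (3), $P|\psi_j-\psi_J|\le10c_j$. However, $\psi_J$ depends on the earlier users, so we must transfer this bound from $P$ to those users. Uniform convergence over all of $\Phi$ would depend on the metric. We use the way the target is built instead.

Let $H_0=\{\psi_0\}$, and let $H_{i+1}$ be the convex hull of the functions
$$\operatorname{med}(h-c_i,\varphi_f,h+c_i)\quad\text{and}\quad\max(\varphi_f,h-c_i),\qquad h\in H_i,\ f\in\mathcal F.$$
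These classes are deterministic, and $\psi_i\in H_i$ by (2). Each $H_{i+1}$ is the convex hull of $2|\mathcal F|$ pointwise 1-Lipschitz images of $H_i$. Lemma 3.3(a,c) therefore gives $\mathfrak R(H_J)\le J\sqrt{2NL}$ on any $N$ points.

Condition on the start of epoch $j$, and apply Lemma 3.3(a,b) to $\{|\psi_j-h|:h\in H_J\}$ with $N=2n_j$. This yields
$$\mathbb E\sum_{t\in\text{epoch }j}|\psi_j(x_t)-\psi_J(x_t)|\le2n_j\,\mathbb E\,P|\psi_j-\psi_J|+4J\sqrt{n_jL}.$$
The $n_j$ grow geometrically, so the sum over $j$ is $O((J+1)\eta T+J\sqrt{LT})$. Adding (9) bounds $\mathbb EU_T$. ∎

**Corollary 4.1.** *(a) If each action is a list of videos from a catalog of size $K_0$ and mean rewards are additive over the list, Theorem 4.1 holds with $k=K_0$.*

*(b) For infinite $\mathcal F$, the same bound is achievable with $|\mathcal F|$ replaced by the size of a $T^{-2}$-net $\mathcal F'\subseteq\mathcal F$ in the supremum norm.*

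*Proof.* For (a), each $f(x,\cdot)$ is a linear combination of the $K_0$ membership indicators.

For (b), run the algorithm on $\mathcal F'$, and replace each observed $r_t$ by a Bernoulli variable with mean $r_t$. The runs under $f^*$ and under its nearest net point can be coupled to agree with probability at least $1-1/T$. When they agree, the offered rewards and the optimal targets differ by at most $T^{-2}$. Both expectations therefore change by $O(1)$. ∎

### 4.4 Steady-LinUCB Algorithm

For linear rewards, the target only needs to move downward. Let
$$\Gamma=32\beta^2d\ln(1+T),\qquad M=\sqrt{\Gamma T},\qquad c_j=2^{-j},\qquad n_j=\lceil M/c_j\rceil.$$

**Algorithm 2: Steady-LinUCB.** Start with $\psi_0\equiv1$. Run epochs $j=0,1,\dots$ until round $T$.

1. For each of $n_j$ users, compute
$$\overline b_t(x)=\max_a(\hat f_t+3\beta w_t)(x,a),\qquad\underline b_t(x)=\min_a(\hat f_t-3\beta w_t)(x,a).$$
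Recommend the maximizer with probability $q$ and the minimizer otherwise. Choose $q\in[0,1]$ so that $q\overline b_t+(1-q)\underline b_t$ is as close as possible to $\psi_j$ at the current user.
2. Let $\tau$ be the next round and $h_j(x)=\max_a(\hat f_\tau+\beta w_\tau)(x,a)$. Set
$$\psi_{j+1}=\max\big(\psi_j-c_j,\ \min(\psi_j,\operatorname{Env}(h_j))\big).$$

Evaluating the target at one user takes $O(\log T)$ envelope evaluations. Each is a convex program when $\mathcal X$ is convex, $D$ is given by a seminorm, and $v(x,a)$ is affine in $x$, as it is for concatenated user and item features.

Let $R_T^+=\sum_t(\varphi^*(x_t)-y_t)_+$. This is at least $R_T$, and it gives no credit for over-serving a user.

**Theorem 4.2.** *For every $\mathcal X$, $D$ and $P$, Steady-LinUCB satisfies $\max(\mathbb ER_T^+,\mathbb EU_T)=O(d\sqrt T\ln^2T)$.*

*Proof.* Let $z_t(x)=4\beta\,\mathbb E_{a\sim\pi_t(x)}w_t(x,a)$ and $Q=\sum_{t\le T}Pz_t^2$. Jensen's inequality and Lemma 3.1 give $\mathbb EQ\le\Gamma$. We work on the confidence event of Lemma 3.1. Its complement contributes $O(1)$, because $|\psi_j|\le1$ always.

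Write $u=u_{f^*}$. Since $h_j\ge u$, we have $\operatorname{Env}(h_j)\ge\varphi^*$. By induction, $\varphi^*\le\psi_j\le1$ and $\psi_j\in\Phi$. In particular $\underline b_t\le\psi_j$, so in epoch $j$,
$$|Y_t-\min(\psi_j,\overline b_t)|\le z_t.\tag{10}$$

For $t$ in epoch $j$ we have $w_\tau\le w_t$. Hence
$$\hat f_\tau+\beta w_\tau\le f^*+2\beta w_t\le\hat f_t+3\beta w_t,$$
and so $\operatorname{Env}(h_j)\le\overline b_t$. With (10) and $Y_t\le u$, this gives $\min(\psi_j,\operatorname{Env}(h_j))\le u+\bar z_j$, where $\bar z_j$ is the average of $z_t$ over the epoch.

Put $s_j=(\psi_j-u-c_j)_+$, so that $s_0=0$. The update rule gives $\psi_{j+1}-u\le\max(s_j,\bar z_j)$. Therefore
$$s_{j+1}\le s_j+(\bar z_j-c_j/2)_+\le s_j+\frac{\bar z_j^2}{2c_j}\le s_j+\frac1{2M}\sum_{t\in\text{epoch }j}z_t^2.$$
Thus $Ps_j\le Q/(2M)$ in every epoch.

Since $\overline b_t\ge u$, (10) gives $|Y_t-\psi_j|\le z_t+c_j+s_j$. With $J\le\log_2T$ the last epoch, we obtain
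$$\mathbb E\sum_t|y_t-\psi_{j(t)}(x_t)|\le\sqrt{T\Gamma}+\sum_{j\le J}n_jc_j+\frac{T\Gamma}{2M}+O(1)=O(M\ln T).$$
This bounds $\mathbb ER_T^+$, because $\psi_j\ge\varphi^*$. Finally, $0\le\psi_j-\psi_J\le2c_j$ everywhere. Comparing all rounds with $\psi_J$ therefore adds at most $\sum_j2n_jc_j=O(M\ln T)$, which bounds $\mathbb EU_T$. ∎

## 5 Lower Bounds

### 5.1 Comparison with Unconstrained Bandits

If all distinct profiles are at distance 1, every policy is fair and $R_T$ is ordinary regret. Its minimax value over classes of size at most $N$ is $\Omega(\sqrt{KT\ln N/\ln K})$ when $2\le K\le N$ and $T\ge K\ln N$ [3]. Theorem 4.1 is therefore optimal up to logarithmic factors.

### 5.2 Fairness-Utility Trade-off and Order of the Users

**Proposition 5.1.** *The following hold for every algorithm, with two items.*

*(a) There is a problem with $|\mathcal F|=2$ on which worst-case expected regret at most $T/2$ forces worst-case $\mathbb EU_T=\Omega(\sqrt T)$.*

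*(b) If users arrive in an arbitrary fixed order and $T$ is even, then $\max(\mathbb ER_T,\mathbb EU_T)\ge T/4$ in the worst case.*

*(c) There is a class with $|\mathcal F|\le T$ on which $\max(\mathbb ER_T^+,\mathbb EU_T)=\Omega(T^{2/3})$ in the worst case.*

*Proof.* (a) Take a common and a rare profile at distance 0, with the rare one having probability $T^{-1/2}$. One item always gives 0. The other gives 1 to the common profile and $\theta\in\{0,1\}$ to the rare one. Fair targets are constants. Let $\lambda$ attain $U_T$, and suppose that $\mathbb E_\theta U_T\le B$ for both $\theta$.

For $\theta=1$, the regret bound gives $\mathbb E_1\lambda\ge1/2-B/T$. For $\theta=0$, each rare user adds $\lambda$ to $U_T$. There are at least $\sqrt T/2$ of them with probability $1-o(1)$, so $\mathbb E_0\lambda\le2B/\sqrt T+o(1)$.

Let $Z$ be the average of the first $n=\lfloor\sqrt T/8\rfloor$ offered rewards. Then $|Z-\lambda|\le U_T/n$. These rounds contain a rare user with probability at most $1/8$, so $|\mathbb E_1Z-\mathbb E_0Z|\le1/8$. Together these inequalities force $B=\Omega(\sqrt T)$.

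(b) In the same problem, send $T/2$ common users and then $T/2$ rare users. Let $Z$ be the average offered reward in the first half, whose law does not depend on $\theta$. If $\mathbb EZ\le1/2$, then $\mathbb E_1R_T\ge T/4$. Otherwise, for $\theta=0$ we have $U_T\ge\frac T2(|Z-\lambda|+\lambda)\ge\frac T2Z$, so $\mathbb E_0U_T\ge T/4$.

(c) Take $N=\lfloor T^{1/3}\rfloor$ equally likely copies of the two profiles, with different copies at distance 1. Model $f_0$ has $\theta=0$ in every copy, and $f_i$ has $\theta=1$ in copy $i$ only. Within copy $i$, the rare profile has probability $b_i/N$, where $b\in\{0,1\}^N$.

Suppose both expectations are at most $B$ on all these instances. Run the algorithm under $f_0$ with uniformly random $b$. Unfairness is a sum over the copies, so some copy $i$ has expected unfairness at most $B/N$. Let $\lambda$ be its optimal constant.

If $b_i=0$, the run is the same under $f_0$ and $f_i$, and $\varphi_{f_i}=1$ on copy $i$. Hence the expected sum of $1-y_t$ over that copy is at most $B$. The copy receives at least $N^2/2$ users with probability $1-o(1)$, so
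$$\mathbb E[\lambda\mid b_i=0]\ge1-O(B/N^2)-o(1).$$
If $b_i=1$, it receives at least $N/2$ rare users with probability $1-o(1)$, so
$$\mathbb E[\lambda\mid b_i=1]\le O(B/N^2)+o(1).$$

Let $Z$ be the average offered reward of the first $\lfloor N/8\rfloor$ users of copy $i$, or 0 if fewer arrive. Then $\mathbb E|Z-\lambda|\le O(B/N^2)+o(1)$. As in (a), the two conditional means of $Z$ differ by at most $1/8$. Hence $B=\Omega(N^2)$. ∎

Thus even accepting regret $T/2$ does not improve the $\sqrt T$ unfairness rate. Some assumption on the arrivals is necessary, and the stronger regret guarantee of Theorem 4.2 does not extend to all classes.

### 5.3 Impact of the Fairness Notion

Let $\mathcal X$ be finite. A *polyhedral fairness notion* is a nonempty polytope $\Phi\subseteq[0,1]^{\mathcal X}$ with two properties.

- **Symmetry:** if $\varphi\in\Phi$, then $1-\varphi\in\Phi$.
- **Shift invariance:** adding a constant to $\varphi\in\Phi$ keeps it in $\Phi$, provided its values stay in $[0,1]$.

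By convexity, $\Phi$ contains all constants in $[0,1]$. Examples include metric fairness, bounds on differences of group means under fixed census weights, and their intersections. We define $U_T$ using $\Phi$, and we measure regret against the attainable $\varphi\in\Phi$ with the largest $P\varphi$.

**Theorem 5.1.** *Every polyhedral fairness notion falls into exactly one of two cases.*

*(i) It is the set of fair targets of a pseudo-metric. Then regret and unfairness $\tilde O(\sqrt T)$ are achievable with unknown rewards.*

*(ii) There is a known reward function with two items for which every algorithm has $\max(\mathbb ER_T,\mathbb EU_T)=\Omega(T^{2/3})$ for some $P$.*

The constants may depend on $\Phi$ and on the number of items. The proof uses Stone's lattice interpolation argument and a link between max-closed polyhedra and greatest elements that goes back to Cottle and Veinott [20].

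*Proof.* **Suppose that $\Phi$ is closed under maxima.** By symmetry it is also closed under minima. Define the pseudo-metric $D(x,x')=\max_{\varphi\in\Phi}(\varphi(x)-\varphi(x'))$. Every member of $\Phi$ is 1-Lipschitz for $D$.

Conversely, let $y\in[0,1]^{\mathcal X}$ be 1-Lipschitz, and take $x,x'$ with $y(x)\ge y(x')$. Mixing a maximizer in the definition of $D$ with 0 gives $\varphi\in\Phi$ with $\varphi(x)-\varphi(x')=y(x)-y(x')$. Clip $\varphi$ to $[\varphi(x'),\varphi(x)]$ and shift it. The result $\varphi_{x,x'}=\varphi_{x',x}$ lies in $\Phi$ and agrees with $y$ at both points. Then $y=\max_x\min_{x'}\varphi_{x,x'}\in\Phi$. Corollary 4.1(b) now gives (i).

**Suppose that $u=\max(\varphi',\varphi'')\notin\Phi$ for some $\varphi',\varphi''\in\Phi$.** Let the two items have deterministic rewards $0$ and $u(x)$. The attainable polytope $\mathcal Q=\{\varphi\in\Phi:\varphi\le u\}$ has no greatest element, since that element would be $u$.

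Some full-support distribution $P_0$ has two distinct maximizers $\varphi^+,\varphi^-$ of $P_0\varphi$ over $\mathcal Q$. Otherwise the maximizing vertex would be locally constant, hence constant, on the connected open simplex. By continuity it would then maximize every coordinate, and so be a greatest element.

Let $V=P_0\varphi^\pm$, $h=\varphi^+-\varphi^-$ and $\gamma=P_0h^2>0$. Since $P_0h=0$, the measures $P_\pm=(1\pm\epsilon h)P_0$ are distributions for $0<\epsilon\le1/2$. By linear programming duality, there is a constant $C_0$ with
$$P_0\varphi\le V+C_0P_0(\varphi-u)_+\qquad\text{for all }\varphi\in\Phi.\tag{11}$$

Suppose that an algorithm has expected regret and unfairness at most $B$ under both $P_\pm$. Let $\hat\varphi$ attain $U_T$, and put $\kappa=B/T+T^{-1/2}$. Recall that the empirical distribution of $n$ users has expected $\ell_1$ error at most $\sqrt{|\mathcal X|/n}$.

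Since $y_t\le u(x_t)$, we have $\sum_t(\hat\varphi-u)_+(x_t)\le U_T$. With (11) and $P_\pm\ge P_0/2$, this gives $\mathbb E_\pm P_0\hat\varphi\le V+O(\kappa)$. The regret and unfairness bounds also give
$$\mathbb E_\pm P_\pm\hat\varphi\ge P_\pm\varphi^\pm-O(\kappa)=V\pm\epsilon P_0(h\varphi^\pm)-O(\kappa).$$
Subtracting the first inequality from the second and adding the two cases, we get
$$\mathbb E_+P_0(h\hat\varphi)-\mathbb E_-P_0(h\hat\varphi)\ge\gamma-O(\kappa/\epsilon).$$

Let $Z=\frac1n\sum_{t\le n}h(x_t)y_t\in[-1,1]$. Then $\mathbb E_\pm|Z-P_0(h\hat\varphi)|=O(B/n+n^{-1/2}+\epsilon)$. On the other hand, $Z$ depends only on the first $n$ users and the learner's randomness, and $\mathrm{KL}(P_+\|P_-)=O(\epsilon^2)$. Pinsker's inequality gives $\mathbb E_+Z-\mathbb E_-Z=O(\epsilon\sqrt n)$. Therefore
$$\gamma\le O\big(\epsilon\sqrt n+\kappa/\epsilon+B/n+n^{-1/2}\big).$$
Take $n=\lceil T^{2/3}\rceil$ and $\epsilon=\epsilon_0T^{-1/3}$ for a small constant $\epsilon_0$. Then $B=\Omega(T^{2/3})$, which is (ii). ∎

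It also matters that fairness is defined on rewards, as proposed in [1], and not on the recommendations themselves.

**Proposition 5.2.** *Consider one profile and two items, and let $q_t$ be the probability of the first item. If unfairness is measured by $\min_\lambda\sum_t|q_t-\lambda|$, then the larger of worst-case expected regret and unfairness is $\Omega(T^{2/3})$.*

*Proof.* Use Bernoulli rewards with means $(1/2\pm\epsilon,1/2\mp\epsilon)$. If both quantities are at most $B$, the optimal $\lambda$ satisfies $\mathbb E_+\lambda-\mathbb E_-\lambda\ge1-O(B/(\epsilon T))$. The average of $q_1,\dots,q_n$ is within $B/n$ of $\lambda$ in expectation, and its two means differ by $O(\epsilon\sqrt n)$ by Pinsker's inequality. Choose $n$ and $\epsilon$ as in the previous proof. ∎

## 6 Conclusion

In this paper, we have shown that a contextual bandit can give similar users similar expected rewards over its whole history, with regret and total violation both at the unconstrained minimax rate up to logarithms. The result holds for every similarity metric, for general reward classes and for lists of items, and it has no trade-off parameter. Among symmetric, shift-invariant, polyhedral notions, metric fairness is the only one with this property.

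The guarantees need a known metric, a correctly specified reward class and i.i.d. users. They concern expected rewards and, like other equal-outcome requirements, may hold some users below their best attainable reward. Steady-TS also enumerates the reward class. Natural next steps are an implementation through regression oracles and learning the metric from an auditor.
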